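# Minimax optimal concept erasure for high-dimensional and functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept erasure, or fair representation learning, transforms data so that no downstream classifier can recover a sensitive attribute. We determine how much of the data can survive when the transformation is learned from $n$ observations per group and every classifier must have demographic disparity at most $\varepsilon$. The transformation may be nonlinear, randomised and computationally unbounded. For Gaussian features with arbitrary spectrum and unknown eigenfunctions, we find the minimax reconstruction error, with exact constants as $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. The number of principal components that survive is governed by $\pi n\varepsilon^2$ if the groups share a covariance, and by $\sqrt{2\pi n}\,\varepsilon$ if they do not. If the guarantee must hold for all distributions, then every eraser is, outside an event of probability about $\varepsilon$, a quantiser with $O(n^2)$ cells, and this order is sharp. Non-trivial erasure in dimension $d$ thus needs of order $d$, $d^2$ and $e^{\Theta(d)}$ observations in the three settings. The last statement proves an unconditional, sample-based form of a conjecture of Belrose et al. (2023).

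## 1 Introduction

Embeddings, images and curves are often released to users whose tasks are not known in advance. Discrimination must then be prevented at the level of the data. This goal is pursued under the names of fair representation learning (e.g. Zemel et al., 2013; Madras et al., 2018), data repair (e.g. Feldman et al., 2015; Gordaliza et al., 2019) and concept erasure (e.g. Ravfogel et al., 2020; Belrose et al., 2023).

When the group distributions are known, the limits of erasure are a population question (e.g. Chowdhury et al., 2025). In practice the eraser is learned from a sample, and a classifier trained afterwards often recovers the attribute (Elazar and Goldberg, 2018). Methods with guarantees therefore make a concession. They protect only against linear classifiers (Belrose et al., 2023), rely on accurate density estimates (Balunović et al., 2022), add noise (Gitiaux and Rangwala, 2021), or use finitely many codes (Jovanović et al., 2023). Belrose et al. (2023) conjectured that non-destructive erasure against a general nonlinear adversary is intractable unless the data-generating process is known.

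The closest earlier results are of two kinds. Gitiaux and Rangwala (2021) show that distribution-free fairness certificates require finite $\chi^2$ mutual information between features and codes. More recently, Aimoldin et al. (2026) give exact minimax limits for the linear repair of a shift, and arXiv:2612.27328 gives a lower bound on the number of labels needed by prior-free erasers. We claim no priority for the observation that removing a mean shift needs a sample size growing with the dimension. To our knowledge, the optimal trade-off between sample size, leakage and distortion over all erasers has remained open, even for Gaussian data.

Functional data show the difficulty clearly. Suppose that both groups follow the same Gaussian process of infinite rank, and subtract from each curve the sample mean of its group. The difference of the two estimation errors almost surely lies outside the Cameron–Martin space. The repaired groups are then mutually singular and can be classified perfectly (Delaigle and Hall, 2012), although there was nothing to erase.

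### 1.1 List of contributions

We study a binary attribute and features in a separable Hilbert space.

Firstly, we give a lower bound on the leakage of an arbitrary eraser in terms of a scalar pivot. For Gaussian means and covariances, the conditional law of this pivot can be computed exactly.

Secondly, we determine the minimax distortion for Gaussian features, with common or group-specific covariances (Theorem 3). The result is uniform over all spectra, needs no eigengap, and has exact constants for small $\varepsilon$. It is attained by a principal component eraser.

Thirdly, we show that an eraser with a distribution-free guarantee reduces to a quantiser with $O(n^2)$ cells at every distribution, and that this order is attainable (Theorem 4). Restricting to finitely many codes therefore loses essentially no generality.

Finally, we prove converses for every leakage level (Theorem 5). Below the critical sample size, nothing is asymptotically better than releasing a random $\varepsilon$-fraction of the records and suppressing the rest.

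**Notation.** Let $\mathbb H$ be a separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(e_j)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Hilbert–Schmidt and operator norms. For a sequence $x$ and an index set $I$, $x_I$ is the restriction of $x$ to $I$, and $[r]=\{1,\dots,r\}$. We write $\mathrm{TV}$ for total variation distance, $\mu\wedge\nu$ for the minimum of two measures and $\Phi$ for the standard normal distribution function. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

## 2 Erasure from finite samples

Section 2.1 states the problem, Section 2.2 gives the main tool for lower bounds, and Section 2.3 describes the algorithm.

### 2.1 Problem setup

Let $P_0,P_1$ be the distributions of the feature in the two groups. The training data $\mathcal D$ consist of $n$ independent observations from each group and an independent random seed.

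**Definition 1 (Eraser).** An eraser is a measurable rule that maps $\mathcal D$ to encoders $K_0,K_1$ and decoders $g_0,g_1$. Each $K_a$ is a Markov kernel from $\mathbb H$ to a standard Borel space $\mathcal Z$, and each $g_a$ maps $\mathcal Z$ to $\mathbb H$.

For a fresh record, let $A\sim\mathrm{Bernoulli}(1/2)$, $X\sim P_A$ and $Z\sim K_A(X,\cdot)$. Given $\mathcal D$, the code has law $K_aP_a$ in group $a$.

**Definition 2 (Leakage and distortion).**
$$
\mathrm{Leak}=\mathbb E\,\mathrm{TV}(K_0P_0,K_1P_1),\qquad \mathrm{Dist}=\mathbb E\|X-g_A(Z)\|^2 .
$$

The total variation distance is the largest demographic disparity of any classifier applied to $Z$. If it is at most $\varepsilon$ with probability $1-\beta$, then $\mathrm{Leak}\le\varepsilon+\beta$, so our lower bounds also cover high-probability guarantees.

As in Madras et al. (2018), the decoder is given the attribute, so the eraser is charged only for the other information it destroys. If $P_0$ and $P_1$ were known, both could be encoded without loss as uniform variables on $[0,1]$. All distortion is therefore due to learning. Erasers that edit $X$ without seeing $A$ are the special case in which $K_0=K_1$ and $g_a$ is the identity, so our lower bounds apply to them too.

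### 2.2 Unified framework for lower bounds

Let $P_a=P_{\theta_a}$, and give $\theta_0$ and $\theta_1$ independent priors. The adversary knows both parameters and asks which of them is more correlated with the code.

**Proposition 1.** Let $F$ be a continuous distribution function. Suppose that, for each $a$ and each fixed $z$, the statistic $S_a(\theta_a,z,\mathcal D)$ has distribution function $F$ conditionally on $\mathcal D$. Then the prior average of $\mathrm{Leak}$ is at least
$$
\mathbb E\big[2F\{S_A(\theta_A,Z,\mathcal D)\}-1\big].
$$

The proof is in Appendix A. The bound is useful because $Z$ is independent of $\theta_A$ given $(\mathcal D,A,X)$. The expectation can thus be evaluated by updating the posterior with one more observation, whatever the encoder is.

*Remark 1.* This argument adapts the tracing attacks of the privacy literature (Dwork et al., 2015). There, a released statistic is correlated with a record to test membership. Here, a released record is correlated with the part of a parameter that the eraser has not learned. Wishart priors were used in tracing arguments for covariance estimation by Narayanan (2023) and Portella and Harvey (2024).

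### 2.3 Principal component eraser for Gaussian processes

The algorithm has a *common* version, for groups that share a covariance, and a *general* version.

**Algorithm 1.** The inputs are a truncation level $k$ and a split $n=n_1+n_2$ of each group's sample.

- **S1.** From the first $n_1$ observations of group $a$, compute the $k$ leading eigenfunctions of the sample covariance, and discard those with eigenvalue zero. Let $U_a:\mathbb R^{k_a}\to\mathbb H$ be the isometry they define. In the common version, replace $U_1$ by $U_0$.
- **S2.** From the other $n_2$ observations, compute the sample mean $\widehat\mu_a$ and the unbiased sample covariance $\widehat\Gamma_a$ of the scores $U_a^*X$. In the common version set $B_a=I$. In the general version set $B_a=O_a\widehat\Gamma_a^{-1/2}$, where $O_0,O_1$ are independent Haar orthogonal matrices.
- **Output.** Encode $x$ as $B_aU_a^*(x-\widehat\mu_a)$, padded to length $k$ with independent $N(0,1)$ variables. Decode by $g_a(z)=\widehat\mu_a+U_aB_a^{-1}z_{[k_a]}$.

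## 3 Theoretical Properties

Fix a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$, with $\lambda_j=0$ for $j>\dim\mathbb H$. We consider two Gaussian models, in which all parameters are unknown.

**Assumption 1 (Common covariance).** $P_a=N(\mu_a,\Sigma)$, and the $j$th largest eigenvalue of $\Sigma$ is at most $\lambda_j$ for all $j$.

**Assumption 2 (Group-specific covariances).** $P_a=N(\mu_a,\Sigma_a)$, and the $j$th largest eigenvalue of each $\Sigma_a$ is at most $\lambda_j$ for all $j$.

Let $D_{\rm mean}(n,\varepsilon)$ be the infimum of $\sup\mathrm{Dist}$ over erasers with $\sup\mathrm{Leak}\le\varepsilon$, where both suprema are over Assumption 1. Define $D_{\rm cov}(n,\varepsilon)$ in the same way from Assumption 2. For real $k\ge0$, put
$$
\tau(k)=\sum_{r\ge1}(\lambda_r-\lambda_{r+1})(r-k)_+,\qquad
\tau^\flat(k)=\inf\big\{\mathbb E\,\tau(\kappa):\ \mathbb E\sqrt\kappa\le\sqrt k\big\},
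$$
where $\kappa$ ranges over non-negative integer-valued random variables. For integer $k$, $\tau(k)=\sum_{j>k}\lambda_j$. Markov's inequality gives $\tau(4k)/2\le\tau^\flat(k)\le\tau(\lfloor k\rfloor)$.

We begin with the guarantees of Algorithm 1.

**Theorem 2 (Leakage and distortion guarantees).**

1. Under Assumption 1, the common version has $\mathrm{Leak}\le\sqrt{k/(\pi n_2)}$.
2. Under Assumption 2, if $1\le k<n_2$, the general version has
$$\mathrm{Leak}\le \frac{k}{\sqrt{2\pi n_2}}+C\Big(\sqrt{\frac k{n_2}}+\frac{k^2}{n_2}\Big).$$
3. For every $\delta>0$ there is $c=c(\delta)>0$ such that, in both cases, $\mathrm{Dist}\le(1+\delta)\tau(k)$ whenever $k+1\le c\min(n_1,n_2)$.

The proof is in Appendix B. Our main result shows that no eraser improves on these constants.

**Theorem 3 (Minimax distortion).** Let $k_{\rm mean}=\pi n\varepsilon^2$ and $k_{\rm cov}=\sqrt{2\pi n}\,\varepsilon$. For every $\delta\in(0,1/2)$ there is $c=c(\delta)>0$ such that, for every sequence $\lambda$, whenever $\varepsilon\le c$ and $n\varepsilon^2\ge1/c$,
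$$
(1-\delta)\,\tau^\flat\{(1+\delta)k_{\rm mean}\}\le D_{\rm mean}(n,\varepsilon)\le(1+\delta)\,\tau^\flat\{(1-\delta)k_{\rm mean}\},
$$
$$
(1-\delta)\,\tau\{(1+\delta)k_{\rm cov}\}\le D_{\rm cov}(n,\varepsilon)\le(1+\delta)\,\tau\{(1-\delta)k_{\rm cov}\}.
$$

The proof is in Appendix C. The first lower bound holds even if $\Sigma$ is known, and the second even if both means are known to be zero.

Since $k_{\rm cov}^2/2=k_{\rm mean}$, an eraser can equalise about $\pi n\varepsilon^2$ parameters in either model. For $n=10^6$ and $\varepsilon=0.05$, the two formulae give about $7850$ and $125$ components.

The function $\tau^\flat$ appears because leakage is concave in $k$ under Assumption 1, so a random truncation level can help. If $\lambda$ consists of $d$ ones, then $\tau^\flat(k)=d-\sqrt{kd}$ for $k\le d$, whereas $\tau(k)=d-k$. A similar mixing device underlies the random repair of Gordaliza et al. (2019).

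We next drop the Gaussian assumption from the guarantee. Call an eraser *distribution-free at level $\varepsilon$* if $\mathrm{Leak}\le\varepsilon$ for all pairs of distributions. Let $D_{\rm free}(n,\varepsilon;P)$ be the infimum of the distortion of such erasers at the single pair $P_0=P_1=P$. The eraser may be designed for $P$, and at this pair there is nothing to erase.

The benchmark is quantisation with outliers. For $X\sim P$, let
$$
q(P;m,\delta)=\inf\ \mathbb E\Big[B\min_{y\in\mathcal Y}\|X-y\|^2\Big].
$$
The infimum is over random sets $\mathcal Y\subset\mathbb H$ of at most $m$ points, independent of $X$, and random variables $B\in\{0,1\}$ with $\mathbb EB\ge1-\delta$.

**Theorem 4 (Distribution-free erasers are quantisers).** Let $\eta\in(0,1/2)$.

1. Let $m=\lceil\lceil n^2/\eta\rceil\log(1/\eta)\rceil$. Take any distribution-free eraser at level $\varepsilon$, any pair $(P_0,P_1)$ and any $a$. Let $X\sim P_a$ and $Z\sim K_a(X,\cdot)$. On a suitable probability space there is a random set $\mathcal C\subset\mathcal Z$ of at most $m$ codes, with $(\mathcal D,\mathcal C)$ independent of $X$, such that
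$$\mathbb P(Z\in\mathcal C)\ge1-\varepsilon-2\eta .$$
In particular, $D_{\rm free}(n,\varepsilon;P)\ge q(P;m,\varepsilon+2\eta)$.
2. There is an absolute constant $c>0$ such that, if $3\eta\le\varepsilon$, $0<\beta\le\eta$ and $1\le m\le c\eta^4n^2/\log^2(1/\beta)$, then
$$D_{\rm free}(n,\varepsilon;P)\le q(P;m,\varepsilon-3\eta)+2\beta\,\mathbb E\|X\|^2 .$$

The proof is in Appendix D. The coupling in part 1 involves no loss function, so it limits every downstream use of the code. Let $\Lambda=\sum_j\lambda_je_j\otimes e_j$, and write $D_{\rm free}(n,\varepsilon)$ for the value at $P=N(0,\Lambda)$.

**Theorem 5 (Converse at every leakage level).** For every $\delta>0$ there are $C_\delta$ and $n_\delta$ such that, for all $n\ge n_\delta$, all $\varepsilon\in[0,1]$ and all $\lambda$,
$$
\begin{aligned}
D_{\rm mean}(n,\varepsilon)&\ge(1-\varepsilon-\delta)\,\tau(C_\delta n),\\
D_{\rm cov}(n,\varepsilon)&\ge(1-\varepsilon-\delta)\,\tau(C_\delta\sqrt n),\\
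D_{\rm free}(n,\varepsilon)&\ge(1-\varepsilon-\delta)\,\tau(C_\delta\log n).
\end{aligned}
$$

An eraser whose distortion is much smaller than these tail sums therefore leaves the attribute almost perfectly recoverable for some pair in the model.

*Remark 2.* The third bound does not rely on irregular distributions. Fix $\sigma\in(0,1)$. Suppose that $\mathrm{Leak}\le\varepsilon$ is required only when one group is $N(0,\Lambda)$ and the other is a finite mixture of Gaussians with covariance $\sigma^2\Lambda$. The bound still holds, with constants depending also on $\sigma$.

We record the consequences for vectors and for curves. Theorem 5, Remark 2 and both corollaries are proved in Appendix E.

**Corollary 6 (High-dimensional data).** Let $\mathbb H=\mathbb R^d$ and $\Lambda=I$. Fix $\varepsilon\in(0,1)$ and let $n\to\infty$. Put $d_n=n$, $\sqrt n$ and $\log n$ for $D=D_{\rm mean}$, $D_{\rm cov}$ and $D_{\rm free}$, respectively. Then $D/d\to0$ if $d/d_n\to0$, and $D/d\to1-\varepsilon$ if $d/d_n\to\infty$.

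The value $1-\varepsilon$ is attained by releasing each record with probability $\varepsilon$. To improve on it by a constant, a distribution-free eraser needs $e^{\Omega(d)}$ observations, even on standard Gaussian data. This is the form in which we prove the conjecture of Belrose et al. (2023). It concerns erasers that access the distributions through samples, and it needs no complexity assumption.

**Corollary 7 (Functional data).** Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$. As $\varepsilon\to0$ and $n\varepsilon^2\to\infty$,
$$
D_{\rm mean}\sim\frac{(\pi n\varepsilon^2)^{1-\alpha}}{\alpha-1},\qquad
D_{\rm cov}\sim\frac{(2\pi n\varepsilon^2)^{(1-\alpha)/2}}{\alpha-1}.
$$
For fixed $\varepsilon\in(0,1)$, the orders of $D_{\rm mean}$, $D_{\rm cov}$ and $D_{\rm free}$ are $n^{1-\alpha}$, $n^{(1-\alpha)/2}$ and $(\log n)^{1-\alpha}$.

## 4 Conclusion

We have determined the finite-sample cost of erasing a binary attribute against all downstream classifiers. For Gaussian data, truncation followed by group-wise standardisation is optimal among all erasers. Without a model, quantisation is optimal, up to the constants in Theorem 4.

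Three questions remain. Firstly, our Gaussian constants are exact only as $\varepsilon\to0$ or in the limits of Corollary 6. Secondly, Algorithm 1 uses the attribute when encoding. Attribute-blind erasers obey our lower bounds but may pay more. Finally, attributes with many values and discretely observed curves are not covered.

# Appendices

Appendices A to E contain the proofs, in the order of the statements. The published results that we use are listed as (F1) to (F5) in Appendix F.

## A Proof of Proposition 1

Given $(\theta_0,\theta_1,\mathcal D)$, define the classifier
$$f(z)=\mathbf 1\{S_1(\theta_1,z,\mathcal D)>S_0(\theta_0,z,\mathcal D)\}.$$
The prior average of the leakage is at least $\mathbb E\{f(Z)\mid A=1\}-\mathbb E\{f(Z)\mid A=0\}$.

Given $\mathcal D$ and $A=a$, the parameter $\theta_{1-a}$ is independent of $(\theta_a,Z)$. Integrating it out shows that the first term equals $\mathbb E\{F(S_1)\mid A=1\}$ and the second equals $1-\mathbb E\{F(S_0)\mid A=0\}$. Their difference is $\mathbb E\{2F(S_A)-1\}$. ∎

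## B Proof of Theorem 2

**Part 1.** Given $\mathcal D$, the two codes are Gaussian with the same covariance. Given S1, the squared Mahalanobis distance between their means has law $(2/n_2)\chi^2_{k_0}$. At Mahalanobis distance $t$, the total variation distance is $2\Phi(t/2)-1\le t/\sqrt{2\pi}$. Jensen's inequality gives the claim.

**Part 2.** Condition on S1 and put $N=n_2-1$. The matrix $\Gamma_a=U_a^*\Sigma_aU_a$ is invertible, because the range of $U_a$ is orthogonal to $\ker\Sigma_a$. Given $\mathcal D$, the code of group $a$ is Gaussian with precision matrix
$$
W_a=\big(O_a\widehat\Gamma_a^{1/2}\Gamma_a^{-1}\widehat\Gamma_a^{1/2}O_a^\top\big)\oplus I_{k-k_a}.
$$
The squared Mahalanobis norm of its mean has law $\chi^2_{k_a}/n_2$. Setting both means to zero therefore changes the leakage by at most $C\sqrt{k/n_2}$.

The first block of $W_a$ is orthogonally invariant and has the eigenvalues of $\Gamma_a^{-1/2}\widehat\Gamma_a\Gamma_a^{-1/2}$. Hence it has law $\mathrm{Wishart}(N,I/N)$. The matrices $W_0,W_1$ are independent with mean $I$, so
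$$
\mathbb E\|W_a-I\|_F^2\le\frac{k(k+1)}N,\qquad \mathbb E\|W_1-W_0\|_F^2\le\frac{2k(k+1)}N .
$$
Also $\mathbb E\|W_a-I\|_{\rm op}\le C\sqrt{k/N}$ by (F1).

The event $\|W_0-I\|_{\rm op}>1/2$ has probability at most $Ck^2/N$. Outside it, the Hilbert–Schmidt and operator norms of $\Delta=W_0^{-1/2}(W_1-W_0)W_0^{-1/2}$ are at most $1+2\|W_0-I\|_{\rm op}$ times those of $W_1-W_0$. Lemma 8 and the Cauchy–Schwarz inequality give
$$
\mathrm{Leak}\le\frac{1}{2\sqrt\pi}\sqrt{\frac{2k(k+1)}N}+C\Big(\sqrt{\frac kN}+\frac{k^2}N\Big),
$$
which implies the claim.

**Part 3.** We have $X-g_a(Z)=(I-U_aU_a^*)(X-\widehat\mu_a)$. Given S1, its mean squared norm is $(1+1/n_2)\operatorname{tr}\{(I-U_aU_a^*)\Sigma_a\}$. The sample covariance in S1 is distributed as the second moment operator of $n_1-1$ centred observations, so Lemma 9 applies. ∎

### B.1 Auxiliary results

**Lemma 8.** If $\Delta$ is symmetric and $I+\Delta$ is positive definite, then
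$$
\mathrm{TV}\{N(0,I),N(0,(I+\Delta)^{-1})\}\le\frac{\|\Delta\|_F}{2\sqrt\pi}+C(\|\Delta\|_{\rm op}+\|\Delta\|_F^2).
$$

*Proof.* We may assume $\|\Delta\|_F\le1/10$. Let $\xi\sim N(0,I)$ and $Y=\xi^\top\Delta\xi-\operatorname{tr}\Delta$. The log-likelihood ratio is
$$\ell=-Y/2+\{\log\det(I+\Delta)-\operatorname{tr}\Delta\}/2=-Y/2+O(\|\Delta\|_F^2).$$
We have $\mathbb EY^4\le C\|\Delta\|_F^4$ and $\mathbb Ee^{|Y|}\le C$. Since $|e^\ell-1-\ell|\le\ell^2e^{|\ell|}$, the distance $\mathbb E|e^\ell-1|/2$ is at most $\mathbb E|Y|/4+C\|\Delta\|_F^2$.

In the eigenbasis of $\Delta$, $Y$ is a sum of independent centred terms. Its variance is $2\|\Delta\|_F^2$, and the third absolute moments sum to at most $C\|\Delta\|_{\rm op}\|\Delta\|_F^2$. By (F3), $\mathbb E|Y|\le2\|\Delta\|_F/\sqrt\pi+C\|\Delta\|_{\rm op}$. ∎

The next lemma is an in-expectation form of the projection-cost preservation of Cohen et al. (2015).

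**Lemma 9.** Let $Y_1,\dots,Y_N$ be independent $N(0,\Sigma)$ variables, and let $\widehat\Sigma=N^{-1}\sum_iY_i\otimes Y_i$. Let $\widehat\Pi$ project onto its $k$ leading eigenfunctions, omitting any with eigenvalue zero. Let $t$ be the sum of all but the $k$ largest eigenvalues of $\Sigma$. As $(k+1)/N\to0$, uniformly in $\Sigma$,
$$\mathbb E\operatorname{tr}\{(I-\widehat\Pi)\Sigma\}\le\{1+o(1)\}t.$$

*Proof.* The case $k=0$ is trivial. Otherwise split $\Sigma=\Sigma'+\Sigma''$ into its $k$ leading components and the rest. Write $Y_i=\Sigma'^{1/2}G_i+Y_i''$, where $G_i$ is standard Gaussian on the leading eigenspace and independent of $Y_i''$. Let $\widehat\Sigma''$ be the second moment operator of the $Y_i''$, and put
$$
\omega=\lambda_{\min}\Big(\frac1N\sum_iG_iG_i^\top\Big),\quad b=\Big\|\frac1N\sum_iY_i''\otimes G_i\Big\|_F,\quad v=\sqrt k\,\|\widehat\Sigma''-\Sigma''\|_F .
$$
Gaussian moment identities give $\mathbb Eb^4\le9(kt/N)^2$ and $\mathbb Ev^2\le2kt^2/N$. By (F1) and (F2), $1/\omega\to1$ in $L^4$.

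Let $s^2=\operatorname{tr}\{(I-\widehat\Pi)\Sigma'\}$ and $y=\operatorname{tr}(\widehat\Pi\Sigma'')\le t$. The loss equals $t+s^2-y$. Optimality of $\widehat\Pi$ gives $\operatorname{tr}\{(I-\widehat\Pi)\widehat\Sigma\}\le\operatorname{tr}\widehat\Sigma''$. Expand the left side and apply the Cauchy–Schwarz inequality to the cross term. This yields
$$
\omega s^2-2sb\le\operatorname{tr}(\widehat\Pi\widehat\Sigma'')\le y+v .
$$
Hence $s\le\sqrt{y/\omega}+w$, where $w=2b/\omega+\sqrt{v/\omega}$ satisfies $\mathbb Ew^2=o(1)\,t$. It follows that $s^2-y\le t|1/\omega-1|+2w\sqrt{t/\omega}+w^2$, and the right side has expectation $o(1)\,t$. ∎

## C Proof of Theorem 3

It suffices to consider sequences with $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. All $o(1)$ terms are uniform in $\lambda$, in the eraser, and in the blocks and directions introduced below. The constant $L$ is fixed and large in terms of $\delta$.

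### C.1 Upper bounds

Take $n_1=\lfloor\delta n\rfloor$. Under Assumption 2, use $k=\lceil(1-\delta)k_{\rm cov}\rceil$. Then $k\to\infty$ and $k/\sqrt n\to0$. Theorem 2 gives $\mathrm{Leak}\le\{\sqrt{1-\delta}+o(1)\}\varepsilon$ and the stated distortion.

Under Assumption 1, take any $\kappa$ with $(\mathbb E\sqrt\kappa)^2\le(1-\delta)k_{\rm mean}$. Let $J=\lceil Lk_{\rm mean}\rceil=o(n)$, and run the common version at the random level $\min(\kappa,J)$. Its leakage is at most $\varepsilon$. Since $\mathbb P(\kappa>J)\le L^{-1/2}$,
$$
\mathbb E\tau\{\min(\kappa,J)\}\le\mathbb E\tau(\kappa)+L^{-1/2}\tau(J)\le\frac{\mathbb E\tau(\kappa)}{1-L^{-1/2}} .
$$
Apply part 3 of Theorem 2 and take the infimum over $\kappa$.

### C.2 Reduction to blocks of coordinates

Each of our priors generates a sequence $x\in\mathbb R^{\mathbb N}$ and sets $X=\sum_j\sqrt{c_0\lambda_j}\,x_je_j$, for a constant $c_0\le1$. We include the full training sequences in $\mathcal D$, which can only help the eraser. Put $\widehat x_j=\langle g_A(Z),e_j\rangle/\sqrt{c_0\lambda_j}$ if $\lambda_j>0$, and $\widehat x_j=0$ otherwise. By summation by parts, the prior average of the distortion is at least
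$$
c_0\sum_{r\ge1}(\lambda_r-\lambda_{r+1})V_r,\qquad V_r=\mathbb E|x_{[r]}-\widehat x_{[r]}|^2. \tag{1}
$$

Partition $\mathbb N$ into consecutive blocks of length $J$, and let $\mathcal G=\sigma(\mathcal D,A,Z)$. A *direction* in a block $I$ is a $\mathcal G$-measurable unit vector $u$ supported on $I$. When we normalise a zero vector, we use a fixed unit vector on the same coordinates.

### C.3 Lower bound under a common covariance

Take $c_0=1$. In group $a$ let $x\sim N(\theta_a,I)$, where all coordinates of $\theta_0,\theta_1$ are independent $N(0,1)$. The mean of $X$ lies in $\mathbb H$ almost surely, so Assumption 1 holds. Given $\mathcal D$, we have $\theta_a\sim N(\bar\theta_a,I/(n+1))$. The sequences
$$
\zeta=\sqrt{n+1}\,(\theta_A-\bar\theta_A),\qquad \xi=\sqrt{\tfrac{n+1}{n+2}}\,(x-\bar\theta_A)
$$
are standard Gaussian given $(\mathcal D,A)$, with coordinatewise correlation $(n+2)^{-1/2}$. For a direction $u$, put $T=\langle\xi,u\rangle$. As $Z$ is independent of $\zeta$ given $(\mathcal D,A,x)$,
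$$
\langle\zeta,u\rangle\mid(\mathcal G,x)\ \sim\ N\Big(\frac T{\sqrt{n+2}},\frac{n+1}{n+2}\Big). \tag{2}
$$
Proposition 1, with $S=\langle\zeta,u\rangle$ and $F=\Phi$, gives
$$
\varepsilon\ge\mathbb E\big\{2\Phi(T/\sqrt{2n+3})-1\big\}.
$$

Let $k=k_{\rm mean}$, $J=\lceil Lk\rceil$ and $h=\mathbb E(\xi\mid\mathcal G)$. Choose $u=h_I/|h_I|$, so that $\mathbb ET=\mathbb E|h_I|$ and $|T|\le|\xi_I|$. Since $2\Phi(t)-1\ge\sqrt{2/\pi}\,t-|t|^3$, every block satisfies
$$
\mathbb E|h_I|\le\{1+o(1)\}\sqrt k+CJ^{3/2}/n=\{1+o(1)\}\sqrt k. \tag{3}
$$

**Case 1: $r\le J$.** Define
$$R=\mathbb E\Big\{\max_{r\le J}(r-|\xi_{[r]}|^2)_+\Bigm|\mathcal G\Big\},\qquad\kappa=\lceil|h_{[J]}|^2+R\rceil.$$
Doob's inequality gives $\mathbb ER\le\sqrt{8J}$. By (3),
$$\mathbb E\sqrt\kappa\le\mathbb E|h_{[J]}|+(8J)^{1/4}+1\le\{1+o(1)\}\sqrt k.$$
The quantity $\mathbb E(|\xi_{[r]}|^2\mid\mathcal G)-|h_{[r]}|^2$ is non-negative and at least $r-\kappa$. Conditional expectation minimises squared error, so
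$$V_r\ge\mathbb E|\xi_{[r]}-h_{[r]}|^2\ge\mathbb E(r-\kappa)_+.$$

**Case 2: $r>J$.** Jensen's inequality gives $\mathbb E|h_I|^4\le3J^2$. By Hölder's inequality and (3), eventually
$$\mathbb E|h_I|^2\le(\mathbb E|h_I|)^{2/3}(\mathbb E|h_I|^4)^{1/3}\le2L^{-1/3}J.$$
At most $2r/J$ blocks meet $[r]$. Hence $V_r\ge r-\mathbb E|h_{[r]}|^2\ge(1-4L^{-1/3})r$.

Inserting both cases into (1) gives
$$D_{\rm mean}\ge(1-4L^{-1/3})\,\tau^\flat[\{1+o(1)\}k].$$

### C.4 Lower bound under group-specific covariances

We first allow any $J\to\infty$ with $J\le n^{3/5}$. Let $\eta=n^{-1/8}$, $\nu=\lceil n^{7/8}\rceil$ and $c_0=1-\eta$. Independently for each group and block $I$, draw $\Omega\sim\mathrm{Wishart}_J(\nu,I/\nu)$ conditioned on $\|\Omega-I\|_{\rm op}\le\eta$. Let the blocks of $x$ be independent, with $x_I\sim N(0,\Omega^{-1})$. Then $\Sigma_a\preceq\Lambda$, so Assumption 2 holds.

**Step 1: the pivot.** Fix a block $I$, and remove the conditioning on that block in both groups. By (F1), this changes the prior by at most $4\exp(-n^{5/8}/50)$ in total variation, for large $n$. The average leakage is then at most $\varepsilon+o(n^{-1/2})$.

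Let $N=n+\nu$ and $\Psi=\nu I+\sum_ix_{i,I}x_{i,I}^\top$, where the sum is over the training sample of group $A$. By conjugacy, the matrix $\Omega$ of group $A$ and block $I$ satisfies
$$
\Omega\mid(\mathcal D,A)\sim\mathrm{Wishart}(N,\Psi^{-1}),\qquad
\Omega\mid(\mathcal G,x)\sim\mathrm{Wishart}\{N+1,(\Psi+x_Ix_I^\top)^{-1}\}.
$$
For a direction $u$, put $T=\langle x,u\rangle$ and $S=-u^\top\Psi\Omega\Psi u/(u^\top\Psi u)$. For a fixed code, $-S\sim\chi^2_N$ given $(\mathcal D,A)$, so $S$ is a pivot for Proposition 1. By the Sherman–Morrison formula,
$$
-S\mid(\mathcal G,x)\sim(1-\rho)\chi^2_{N+1},\qquad \rho=\frac{T^2}{u^\top\Psi u\,(1+x_I^\top\Psi^{-1}x_I)}\in[0,1).
$$
Thus $\mathbb E\{F(S)\mid\mathcal G,x\}=\mathbb P\{\chi_N^2-(1-\rho)\chi^2_{N+1}\ge0\}$, with independent chi-squared variables. The difference has mean $\rho(N+1)-1$ and variance in $[2N,4N+2]$. By (F3), the probability is at least $\Phi(\rho\sqrt N/2)-C/\sqrt N$.

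**Step 2: the constraint.** Let $\mathcal E=\{\|\Psi\|_{\rm op}\le(1+4\eta)n,\ |x_I|^2\le2J\}$. Since $\Psi\succeq\nu I$, on $\mathcal E$ we have $\rho\sqrt N\ge b_nT^2/\sqrt n$, where $b_n=\{(1+4\eta)(1+2J/\nu)\}^{-1}\to1$. Outside $\mathcal E$ we use $\rho\ge0$. Proposition 1 gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Big\{2\Phi\Big(\frac{b_nT^2}{2\sqrt n}\Big)-1\Big\}\Big]\le\varepsilon+\frac C{\sqrt n}. \tag{4}
$$
The integrand lies in $[0,1]$, so (4) also holds under the original conditioned prior, with a larger $C$. We use that prior from now on. Under it, $\mathbb E|x_I|^4\le CJ^2$ and $|x_I|^2/J\to1$ in probability. Together with (F1), this gives $\mathbb P(\mathcal E)\to1$.

**Step 3: the distortion.** Let $k=k_{\rm cov}$ and $J=\lceil Lk\rceil=o(\sqrt n)$. On $\mathcal E$ we have $T^2\le2J$, so the argument of $\Phi$ in (4) tends to zero uniformly. Hence $\mathbb E(\mathbf 1_{\mathcal E}T^2)\le\{1+o(1)\}k$. By the Cauchy–Schwarz inequality, $\mathbb E(\mathbf 1_{\mathcal E^c}T^2)=o(J)=o(k)$.

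For a non-empty $I'\subset I$, choose $u=\widehat x_{I'}/|\widehat x_{I'}|$. Then $|x_{I'}-\widehat x_{I'}|^2\ge|x_{I'}|^2-T^2$, and so
$$
\mathbb E|x_{I'}-\widehat x_{I'}|^2\ge\frac{\#I'}{1+\eta}-\{1+o(1)\}k\ge\#I'-\{1+o(1)\}k .
$$
This gives $V_r\ge[r-\{1+o(1)\}k]_+$ for $r\le J$. For $r>J$, summing over at most $2r/J$ blocks gives $V_r\ge(1-3/L)r$ eventually. By (1),
$$D_{\rm cov}\ge(1-\eta)(1-3/L)\,\tau[\{1+o(1)\}k].\qquad∎$$

## D Proof of Theorem 4

**Part 1.** We combine the resampling device of distribution-free inference (e.g. Barber, 2020) with channel simulation by rejection sampling (e.g. Harsha et al., 2010). By symmetry take $a=1$. Let $M=\lceil n^2/\eta\rceil$ and $Q=K_0P_0$, and define
$$
\nu_x=K_1(x,\cdot)\wedge MQ,\qquad p(x)=\nu_x(\mathcal Z).
$$

Draw $X_1,\dots,X_M$ independently from $P_1$, and let $P'$ be their empirical distribution. Train the eraser on $(P_0,P')$, using independent uniform indices $i_1,\dots,i_n\in[M]$ for group 1. Since $\sum_i\min(s_i,t)\ge\min(\sum_is_i,t)$ for non-negative numbers,
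$$
\frac1M\sum_{i=1}^Mp(X_i)\ge(K_1P'\wedge Q)(\mathcal Z)=1-\mathrm{TV}(K_1P',Q).
$$
For a further uniform index $i_0$, it follows that $\mathbb Ep(X_{i_0})\ge1-\varepsilon$.

The indices $i_0,\dots,i_n$ are distinct with probability at least $1-n(n+1)/(2M)\ge1-\eta$. Conditionally on this event, the selected points are independent draws from $P_1$. Therefore, when the eraser is trained on $(P_0,P_1)$ and $X\sim P_1$ is fresh,
$$\mathbb Ep(X)\ge1-\varepsilon-\eta.$$

Given $\mathcal D$, let $\mathcal C$ consist of $m$ independent draws from $Q$, independent of $X$. Scan them in order, accepting $z$ with probability $M^{-1}(\mathrm d\nu_X/\mathrm dQ)(z)\le1$. Given $(\mathcal D,X)$, the first accepted code has law $\nu_X/p(X)$. Some code is accepted with probability at least
$$1-e^{-mp(X)/M}\ge(1-e^{-m/M})p(X)\ge(1-\eta)p(X).$$
Thin this event so that its conditional probability is exactly $(1-\eta)p(X)$. On the thinned event let $Z$ be the accepted code. Otherwise draw $Z$ from the normalisation of the non-negative measure $K_1(X,\cdot)-(1-\eta)\nu_X$.

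Then $Z\sim K_1(X,\cdot)$ given $(\mathcal D,X)$, and $\mathbb P(Z\in\mathcal C)\ge1-\varepsilon-2\eta$. The bound on $D_{\rm free}$ follows by taking $\mathcal Y=g_a(\mathcal C)$ and $B=\mathbf 1\{Z\in\mathcal C\}$ in each group.

**Part 2.** Take any $(\mathcal Y,B)$ admissible for $q(P;m,\varepsilon-3\eta)$, and draw $\mathcal Y$ from the seed. Map a point $x$ to a random symbol in $\{0,\dots,m\}$ as follows. Draw $B$ from its conditional law given $(X=x,\mathcal Y)$. Output $0$ if $B=0$, and the index of a nearest point of $\mathcal Y$ otherwise. Given $\mathcal Y$, let $w,w_0,w_1$ be the laws of this symbol under $P,P_0,P_1$.

Using (F4), test $w_a=w$ against $\mathrm{TV}(w_a,w)>\eta$ in each group, with error probability $\beta$. If either test rejects, release a constant and decode it as $0$. Otherwise release the symbol when it is non-zero, and $x$ itself when it is zero. Decode these as the corresponding point of $\mathcal Y$ and as $x$.

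If some $w_a$ is further than $\eta$ from $w$, the conditional leakage is at most $\beta$. If not, it is at most
$$1-\sum_{i\ge1}\min\{w_0(i),w_1(i)\}\le w(0)+2\eta.$$
As $\mathbb Ew(0)\le\varepsilon-3\eta$, we obtain $\mathrm{Leak}\le\varepsilon$ for every pair. At $(P,P)$, a test rejects with probability at most $2\beta$, which gives the distortion bound. ∎

## E Proofs of Theorem 5 and its consequences

### E.1 Proof of Theorem 5

We use the notation of Section C.2. Let $n\to\infty$. In the three models, take block lengths with, respectively,

- $J/n\to\infty$;
- $J/\sqrt n\to\infty$ and $J\le n^{3/5}$;
- $J/\log n\to\infty$.

It suffices to prove the lower bound $\{1-\varepsilon-o(1)\}\tau(J)$ along all such sequences, uniformly in $\varepsilon$ and $\lambda$. Indeed, if no pair $(C_\delta,n_\delta)$ worked, a diagonal choice would give such a sequence violating this bound.

In the first two models use the priors of Sections C.3 and C.4. In the third, $x$ is standard Gaussian and $c_0=1$. In the first model let $u$ be the normalisation of $(\widehat x-\bar\theta_A)_I$. In the other two, set $\xi=x$ and let $u$ be the normalisation of $\widehat x_I$. With $T=\langle\xi,u\rangle$, in every case
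$$|x_I-\widehat x_I|^2\ge|\xi_I|^2-T^2,\qquad|\xi_I|^2/J\to1\ \text{ in probability}.$$
We claim that, for each fixed $\gamma\in(0,1/2)$,
$$
\mathbb P(T^2>\gamma J)\le\varepsilon+o(1). \tag{5}
$$

*Common covariance.* Apply Proposition 1 with $S=|\langle\zeta,u\rangle|$, so that $F$ is the distribution function of $|N(0,1)|$. By (2), $\mathbb E\{2F(S)-1\mid\mathcal G,x\}$ is increasing in $|T|$. It is $o(1)$ at $T=0$, and tends to one when $T^2/n\to\infty$. This gives (5).

*Group-specific covariances.* Here (5) follows from (4), since $\mathbb P(\mathcal E)\to1$ and $J/\sqrt n\to\infty$.

*Distribution-free guarantee.* Apply part 1 of Theorem 4 in each group with $\eta=1/n$, so that $m\le n^4$ for large $n$. On $\{Z\in\mathcal C\}$, the vector $u$ is one of $m$ unit vectors independent of $x$. A union bound gives
$$\mathbb P(T^2>\gamma J)\le\varepsilon+2/n+2n^4e^{-\gamma J/2},$$
which is (5).

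By (5), $|x_I-\widehat x_I|^2\ge(1-2\gamma)J$ with probability at least $1-\varepsilon-o(1)$. As $\gamma$ is arbitrary, each block has expected error at least $\{1-\varepsilon-o(1)\}J$. The complete blocks in $[r]$ contain at least $(r-J)_+$ coordinates. Thus $V_r\ge\{1-\varepsilon-o(1)\}(r-J)_+$, and (1) finishes the proof. ∎

### E.2 Proof of Remark 2

Precede the eraser, in training and in encoding, by the random map $Y\mapsto X=\sqrt{1-\sigma^2}\,Y+\sigma Y'$, where $Y'\sim N(0,\Lambda)$ is independent. This map preserves $N(0,\Lambda)$, and it sends finitely supported laws to the stated mixtures.

The proof of part 1 of Theorem 4 uses the guarantee only when one of the two laws is replaced by a finitely supported one. It therefore applies to the composed eraser, and (5) holds with the coordinates $y$ of $Y$ in place of $x$. Finally,
$$\langle y,u\rangle=\sqrt{1-\sigma^2}\,\langle x,u\rangle+\sigma G,$$
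where $G\sim N(0,1)$ is independent of $(\mathcal G,x)$. Hence (5) also holds for $x$, and the rest of the proof is unchanged. ∎

### E.3 Proofs of Corollaries 6 and 7

**Corollary 6.** Here $\tau(k)=(d-k)_+$. If $d/d_n\to\infty$, the lower bound is Theorem 5. For the upper bound, release $X$ with probability $\varepsilon$ and a constant otherwise, and decode the constant as the group's sample mean. The leakage is at most $\varepsilon$ and the distortion is at most $(1-\varepsilon)(1+1/n)d$.

If $d/d_n\to0$, the Gaussian cases follow from Theorem 3 at a sufficiently small fixed leakage level. For $D_{\rm free}$, use part 2 of Theorem 4 with $\eta=\varepsilon/3$, $\beta=1/n$ and $m=n$. A product quantiser with $\lfloor n^{1/d}\rfloor\to\infty$ levels per coordinate has error $o(d)$.

**Corollary 7.** We have $\tau(k)\sim k^{1-\alpha}/(\alpha-1)$. For integer $\kappa$, also $\tau(\kappa)\ge(\sqrt\kappa+1)^{2-2\alpha}/(\alpha-1)$. The right side is convex and decreasing in $\sqrt\kappa$, so Jensen's inequality gives $\tau^\flat(k)\sim\tau(k)$. The two equivalences follow from Theorem 3.

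For fixed $\varepsilon$, the lower bounds follow from Theorem 5. The Gaussian upper bounds follow from Theorem 3 at a smaller fixed level. The distribution-free upper bound follows from (F5) and part 2 of Theorem 4, with the same parameters as above. ∎

## F Technical lemmas

In (F1) and (F2), $W\sim\mathrm{Wishart}_k(N,I/N)$ with $k\le N$.

**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) For $t>0$ and $s=(\sqrt k+t)/\sqrt N$,
$$\mathbb P(\|W-I\|_{\rm op}>2s+s^2)\le2e^{-t^2/2}.$$

**(F2)** (Halko et al., 2011, Proposition 10.4.) If $p=N-k\ge4$ and $t\ge1$, then
$$\mathbb P\{\lambda_{\min}(W)^{-1/2}\ge eNt/(p+1)\}\le t^{-p}.$$

**(F3)** (Berry–Esseen bounds; Chen et al., 2011.) Let $Y_i$ be independent and centred, with $\sum_i\mathbb EY_i^2=s^2$ and $\sum_i\mathbb E|Y_i|^3=b$. The Kolmogorov distance between $\sum_iY_i$ and $N(0,s^2)$ is at most $Cb/s^3$. The 1-Wasserstein distance is at most $Cb/s^2$.

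**(F4)** (Valiant and Valiant, 2017, followed by a majority vote.) Let $w$ be a known distribution on $m+1$ points, and let $\beta\le1/2$. With $C\sqrt{m+1}\,\eta^{-2}\log(1/\beta)$ observations from $w'$, one can test $w'=w$ against $\mathrm{TV}(w',w)>\eta$ with both error probabilities at most $\beta$.

**(F5)** (Luschgy and Pagès, 2004.) If $\lambda_j=j^{-\alpha}$ with $\alpha>1$, the mean squared error of the best $m$-point quantiser of $N(0,\Lambda)$ is of order $(\log m)^{1-\alpha}$.
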